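# On the Necessity of a Rate Condition for Iterative Methods with Asymptotically Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a mapping whose $n$th power is $(1+\theta_n)$-Lipschitzian, where $\theta_n\downarrow0$. The viscosity-type extragradient method of Ceng and Fong finds a fixed point of $T$ that also solves a variational inclusion, and its parameters must satisfy $\theta_n/\alpha_n\to0$. We prove that no method based on point evaluations of $T$ avoids this condition. In every infinite-dimensional $L_p$, $1<p<\infty$, a family of nonincreasing sequences $\{\theta_n\}$ can be handled by a deterministic method, even with weak convergence, if and only if it can be handled by the Ceng–Fong method. In separable infinite-dimensional Hilbert space the obstruction extends to randomized methods and already occurs when the inclusion is one linear equation. For the fixed point problem alone, in uniformly convex and $q$-uniformly smooth spaces, we give an adaptive viscosity method that converges strongly for every asymptotically nonexpansive mapping with a fixed point and uses no information about $\{\theta_n\}$.

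## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. The variational inequality problem (VIP) asks for $z\in C$ such that $\langle Az,x-z\rangle\ge0$ for all $x\in C$. Its solution set $\mathrm{VI}(C,A)$ equals $(A+B)^{-1}0$, where $B$ is the normal cone operator of $C$. Much work, in Hilbert and Banach spaces, concerns the common solution problem

$$\text{find } z\in\Omega:=\mathrm{Fix}(T)\cap(A+B)^{-1}0. \tag{1.1}$$

Here $A,B$ are accretive and $T:C\to C$ is asymptotically nonexpansive in the sense of Goebel and Kirk [8]:

$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in C,\ n\ge1,\qquad 0\le\theta_n\to0. \tag{1.2}$$

We call a nonincreasing null sequence a *modulus*, and say that $T$ has modulus $\{\theta_n\}$ if (1.2) holds. Every asymptotically nonexpansive mapping has one, as is seen by passing to $\sup_{m\ge n}\theta_m$.

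The definition allows $\theta_n$ to decay arbitrarily slowly, but convergence theorems usually do not. Schu [17] assumed $\sum\theta_n<\infty$ for the iteration $x_{n+1}=\beta_nx_n+(1-\beta_n)T^nx_n$. Shioji and Takahashi [19] and Chidume, Li and Udomene [6] tied the anchor weights to $\{\theta_n\}$. The hybrid method of Kim and Xu [11] uses $\theta_n$ to define its half-spaces. For (1.1), Ceng and Fong [5] proposed

$$\begin{cases}y_n=\sigma_nx_n+(1-\sigma_n)J^B_{\lambda_n}(x_n-\lambda_nAx_n),\\ z_n=J^B_{\lambda_n}\big(x_n-\lambda_nAy_n+r_n(y_n-x_n)\big),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n,\end{cases} \tag{1.3}$$

where $f$ is a contraction and $J^B_\lambda=(I+\lambda B)^{-1}$. They obtained strong convergence under the rate condition

$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \theta_n/\alpha_n\to0. \tag{1.4}$$

They also required a weakly continuous duality mapping, $T^nx_n-T^{n+1}x_n\to0$ and $x_n-x_{n+1}\to0$.

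Two kinds of earlier results need no rate. In Hilbert space the Cesàro means of $\{T^nx\}$ converge weakly to a fixed point [9], but strong convergence can fail even for firmly nonexpansive $T$ [2]. Projection schemes such as Dehghan's [7] converge strongly, but each step uses an entire set of approximate fixed points, and hence infinitely many values of $T$.

This raises the following question. *Is a rate condition needed only by the known methods, or by the problem itself?* We answer it for all methods that use finitely many values of $T$ per step.

1. For the fixed point problem (FPP) alone, in uniformly convex and $q$-uniformly smooth spaces, no rate condition is needed (Theorem 3.1).
2. For (1.1) in the same spaces, the method (1.3) converges under (1.4) and its usual parameter bounds, without the three additional hypotheses (Theorem 3.2).
3. For (1.1) in infinite-dimensional $L_p$ spaces, every deterministic method is subject to a condition of the form (1.4). In separable infinite-dimensional Hilbert space, so is every randomized method (Theorem 3.3).

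Thus (1.4) characterizes the families of moduli for which (1.1) can be solved by such methods (Theorem 3.4). To our knowledge, the first and third statements and this characterization are new. The second is proved by standard techniques.

Several ideas are borrowed. The selection rule in Algorithm 3.1 is Lepskii's balancing principle [12]. Theorem 3.3 is in the spirit of Bakushinskii's theorem that ill-posed equations cannot be regularized without a noise level [1]. Its proof uses resisting oracles [15], the thresholding device for randomized methods (see [4]), and a diagonal argument like that in Kechris's game for $\sigma$-bounded sets [10].

## 2. Preliminaries

Let $E$ be a real uniformly convex and $q$-uniformly smooth Banach space, $q\in(1,2]$. Examples are the spaces $L_p$, $1<p<\infty$, with $q=\min\{p,2\}$. The normalized duality mapping $J$ is uniformly continuous on bounded sets. With $J_q(x)=\|x\|^{q-2}J(x)$ and $J_q(0)=0$, there is a constant $\kappa_q$ such that [20]

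$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad \|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+\kappa_q\|y\|^q. \tag{2.1}$$

Throughout, $C\subset E$ is nonempty, closed and convex, and $T:C\to C$ satisfies (1.2). The mapping $f:C\to C$ is a $\delta$-contraction with $\delta\in[0,1)$, and $c:=(1-\delta)/2$.

**Lemma 2.1** [20]. *For each ball of $E$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that, for $x,y$ in the ball and $t\in[0,1]$,*
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)g(\|x-y\|).$$

Let $A:C\to E$ be $\alpha$-inverse-strongly accretive of order $q$, that is, $\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$ with $\alpha>0$. Let $B$ be $m$-accretive with domain in $C$. Put $T_\lambda=J^B_\lambda(I-\lambda A)$.

**Lemma 2.2** (see [14]). *For $\lambda>0$ the following hold:*

(i) $\|(I-\lambda A)x-(I-\lambda A)y\|^q\le\|x-y\|^q-\lambda(\alpha q-\kappa_q\lambda^{q-1})\|Ax-Ay\|^q$;

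(ii) $\|J^B_\lambda x-J^B_\lambda y\|\le\|\frac12(J^B_\lambda x-J^B_\lambda y)+\frac12(x-y)\|\le\|x-y\|$;

(iii) $\mathrm{Fix}(T_\lambda)=(A+B)^{-1}0$, *and* $\|x-T_\lambda x\|\le2\|x-T_{\lambda'}x\|$ *for* $\lambda\le\lambda'$.

**Lemma 2.3** [21]. *Let $a_n\ge0$ and $a_{n+1}\le(1-s_n)a_n+s_n\nu_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$ and $\limsup\nu_n\le0$. Then $a_n\to0$.*

Write $R_n=\frac1{n+1}\sum_{i=0}^nT^i$.

**Lemma 2.4** [18]. *If $\mathrm{Fix}(T)\ne\emptyset$ and $K\subset C$ is bounded, then*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\sup_{x\in K}\|R_nx-T^mR_nx\|=0.$$

We shall repeatedly use the inequality

$$\|y-Ty\|\le\|y-T^{m+1}y\|+(1+\theta_1)\|y-T^my\|. \tag{2.2}$$

With Lemma 2.4, it gives $\sup_{x\in K}\|R_nx-TR_nx\|\to0$.

The next lemma replaces weak continuity of $J$. Its proof is the asymptotic center argument of [13, 16].

**Lemma 2.5.** *Let $G:C\to C$ be nonexpansive, with $F:=\mathrm{Fix}(T)\cap\mathrm{Fix}(G)\ne\emptyset$. There is a unique $x^*\in F$ such that*
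$$\langle(I-f)x^*,J(x^*-y)\rangle\le0\quad\forall y\in F. \tag{2.3}$$
*If $\{x_n\}\subset C$ is bounded, $x_n-Tx_n\to0$ and $x_n-Gx_n\to0$, then*
$$\limsup_n\langle f(x^*)-x^*,J(x_n-x^*)\rangle\le0. \tag{2.4}$$

*Proof.* We may take $\{\theta_n\}$ nonincreasing. Put $U_m=\frac14(I+T^m+T^{m+1}+G)$ and $t_m=\sqrt{\theta_m}+1/m$. For large $m$, the mapping $t_mf+(1-t_m)U_m$ is a $(1-ct_m)$-contraction of $C$. Let $z_m$ be its fixed point. Pairing the fixed point equation with $J(z_m-y)$ gives

$$c\|z_m-y\|^2\le\langle f(y)-y,J(z_m-y)\rangle\quad\forall y\in F. \tag{2.5}$$

So $\{z_m\}$ is bounded and $z_m-U_mz_m\to0$. For $V\in\{T^m,T^{m+1},G\}$, Lemma 2.1 yields
$$\|U_mz_m-y\|^2\le(1+\theta_m)^2\|z_m-y\|^2-\tfrac18g(\|z_m-Vz_m\|).$$
Hence $z_m-Gz_m\to0$ and, by (2.2), $z_m-Tz_m\to0$.

Fix a free ultrafilter $\mathcal U$, and let $x^*$ minimize $\phi(y)=\lim_{\mathcal U}\|z_m-y\|^2$ over $C$. By Lemma 2.1, $g(\|y-x^*\|)\le2(\phi(y)-\phi(x^*))$ on bounded subsets of $C$. We have $\phi(Gx^*)\le\phi(x^*)$ and $\phi(T^kx^*)\le(1+\theta_k)^2\phi(x^*)$. Thus $Gx^*=x^*$ and $T^kx^*\to x^*$, so $x^*\in F$.

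Put $v=f(x^*)-x^*$. For $t\in(0,1)$, minimality and (2.1) give $\lim_{\mathcal U}\langle v,J(z_m-x^*-tv)\rangle\le0$. Letting $t\to0$ and using (2.5), we see that a subsequence of $\{z_m\}$ converges to $x^*$.

Now let $\{x_n\}$ be as stated. For fixed $m$ we have $x_n-U_mx_n\to0$. Since $t_m(f(z_m)-z_m)=(1-t_m)(z_m-U_mz_m)$ and $U_m$ is $(1+\theta_m)$-Lipschitzian,
$$\limsup_n\langle f(z_m)-z_m,J(x_n-z_m)\rangle\le\frac{\theta_m}{t_m}\sup_n\|x_n-z_m\|^2.$$
Passing to the convergent subsequence proves (2.4). Constant sequences give (2.3). Adding the inequalities (2.3) for two solutions proves uniqueness. ∎

## 3. Main results

We begin with the FPP alone. Choose $t_j\in(0,\frac12]$, $j\ge1$, such that

$$2\kappa_qt_j^{q-1}\le(1-\delta)4^{-jq}. \tag{3.1}$$

These numbers do not depend on $T$.

**Algorithm 3.1.** Balanced viscosity method for the FPP.

*Initial Step.* Choose $u\in C$ and set $n=1$.

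*Step 1.* Put $z_n^n=u$ and $M_n=1+2\|f(z_n^1)-z_n^1\|$.

*Step 2.* Let $j(n)$ be the largest $j\le n$ such that
$$\|z_n^{i+1}-z_n^i\|\le2\cdot4^{-i}M_n\quad\text{for all }1\le i<j,$$
and put $x_n=z_n^{j(n)}$.

*Step 3.* For $j\le n$, calculate $z_{n+1}^j=t_jf(z_n^j)+(1-t_j)R_nz_n^j$. Increase $n$ by one and return to Step 1.

**Theorem 3.1.** *Let $E$ be uniformly convex and $q$-uniformly smooth. For every asymptotically nonexpansive $T:C\to C$ with a fixed point, Algorithm 3.1 converges strongly to the solution $x^*$ of (2.3) with $F=\mathrm{Fix}(T)$.*

*Proof.* Put $v=f(x^*)-x^*$.

**Step 1.** We claim that, for each $j$,
$$e_j:=\limsup_n\|z_n^j-x^*\|\le4^{-j}\|v\|. \tag{3.2}$$

Drop the index $j$ and put $y_n=R_nz_n$. The mapping $R_n$ fixes $x^*$ and is $(1+o(1))$-Lipschitzian. For large $n$, therefore,
$$\|z_{n+1}-x^*\|\le(1-ct)\|z_n-x^*\|+t\|v\|.$$
Thus $e<\infty$ and $\limsup\|y_n-x^*\|\le e$.

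Lemma 2.4 gives $y_n-Ty_n\to0$. By Lemma 2.5 with $G=I$, we obtain $\limsup\langle v,J_q(y_n-x^*)\rangle\le0$. To pass from $J$ to $J_q$, consider separately subsequences on which $\|y_n-x^*\|$ tends to zero or stays away from zero. Now
$$\|z_{n+1}-x^*\|\le t\delta\|z_n-x^*\|+\|(1-t)(y_n-x^*)+tv\|,$$
so (2.1) yields
$$(1-t\delta)^qe^q\le(1-t)^qe^q+\kappa_qt^q\|v\|^q.$$
By convexity, $(1-t\delta)^q-(1-t)^q\ge t(1-\delta)/2$. Hence (3.1) gives (3.2).

**Step 2.** We claim that $x_n\to x^*$. By (3.2) with $j=1$, we have $M:=\sup M_n<\infty$ and $\liminf M_n\ge1+\|v\|$.

Fix $j$. For all large $n$ it follows that $\|z_n^i-x^*\|\le4^{-i}M_n$ for every $i\le j$. Consequently $j(n)\ge j$, and
$$\|x_n-x^*\|\le4^{-j}M_n+\sum_{j\le i<j(n)}2\cdot4^{-i}M_n\le4^{1-j}M.$$
Since $j$ is arbitrary, the claim follows. ∎

We turn to problem (1.1).

**Theorem 3.2.** *Let $E,A,B$ be as in Section 2, and let $\Omega\ne\emptyset$. Let $\{x_n\}$ be generated by (1.3) from $x_1\in C$, with $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$. Assume (1.4) and*
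$$0<a\le\beta_n\le b<1,\qquad 0\le\sigma_n\le d<1,\qquad 0<r\le r_n<1,$$
$$0<\lambda\le\lambda_n<\lambda_n/r_n\le\mu<(\alpha q/\kappa_q)^{1/(q-1)}.$$
*Then $x_n$ converges strongly to the solution $x^*$ of (2.3) with $F=\Omega$.*

*Proof.* Lemma 2.5 with $G=T_\lambda$ provides $x^*$. Put
$$v=f(x^*)-x^*,\quad d_n=\|x_n-x^*\|,\quad u_n=T_{\lambda_n}x_n,\quad w_n=\frac{\beta_nx_n+\gamma_nT^nz_n}{1-\alpha_n}.$$
We consider only $n$ so large that $\theta_n\le c\alpha_n$ and $\alpha_n\le\frac12$.

**Step 1.** We derive a recursion for $d_n$. Observe that
$$z_n=J^B_{\lambda_n}\big((1-r_n)x_n+r_n(I-\tfrac{\lambda_n}{r_n}A)y_n\big).$$
Lemma 2.2 gives $\|u_n-x^*\|\le d_n$ and

$$\|z_n-x^*\|\le d_n-r(1-d)(d_n-\|u_n-x^*\|),\qquad \|z_n-u_n\|\le\|u_n-x_n\|. \tag{3.3}$$

Hence $\eta_n:=(1+\theta_n)d_n-\|w_n-x^*\|\ge0$. Also $d_{n+1}\le(1-c\alpha_n)d_n+\alpha_n\|v\|$, so all the sequences are bounded. Moreover,
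$$\|x_{n+1}-x^*-\alpha_nv\|\le(1-c\alpha_n)d_n-\eta_n/2.$$
With $b_n=\langle v,J(x_{n+1}-x^*)\rangle$, (2.1) now gives

$$d_{n+1}^2\le(1-c\alpha_n)d_n^2-\eta_n^2/4+2\alpha_nb_n. \tag{3.4}$$

**Step 2.** We claim that, along any subsequence on which $\eta_n\to0$,
$$x_n-T_\lambda x_n\to0,\qquad x_n-T^nx_n\to0,\qquad x_{n+1}-x_n\to0.$$

Lemma 2.1, applied to $w_n-x^*$, gives $x_n-T^nz_n\to0$, and so $x_{n+1}-x_n\to0$. Then (3.3) yields $d_n-\|u_n-x^*\|\to0$.

Put $v_n=x_n-x^*-\lambda_n(Ax_n-Ax^*)$. Since $\|u_n-x^*\|\le\|v_n\|\le d_n$, Lemma 2.2(i) gives $Ax_n-Ax^*\to0$. Lemmas 2.2(ii) and 2.1 give $u_n-x^*-v_n\to0$. Therefore $u_n-x_n\to0$, and $z_n-x_n\to0$ by (3.3). The claim follows from Lemma 2.2(iii) and (1.2).

**Step 3.** We claim that $d_n\to0$. Put $s_n=\max\{\alpha_n,\alpha_{n+1}\}$. Two applications of (3.4) give
$$d_{n+2}^2\le(1-cs_n)d_n^2+s_n\nu_n,\qquad \nu_n:=4\max\{b_n,b_{n+1},0\}-\frac{\eta_n^2+\eta_{n+1}^2}{8s_n}.$$

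Suppose that $\nu_n\ge\epsilon>0$ along a subsequence. Along it, $\eta_n\to0$ and $\eta_{n+1}\to0$. Step 2, used at both indices, gives $x_n-T^nx_n\to0$ and $x_n-T^{n+1}x_n\to0$. So $x_n-Tx_n\to0$ by (2.2). Step 2 also shows that $x_n-T_\lambda x_n$, $x_{n+1}-x_n$ and $x_{n+2}-x_n$ tend to zero. By (2.4), $\limsup\max\{b_n,b_{n+1}\}\le0$ along the subsequence, a contradiction.

Thus $\limsup\nu_n\le0$. Lemma 2.3, applied to the even and the odd indices separately, completes the proof. ∎

We next show that (1.4) cannot be avoided. Fix $C,A,B$. A *deterministic method* consists of arbitrary mappings $\Phi_n:C^{n-1}\to C$ and $\Xi_n:C^n\to E$. Given $T$, it produces queries and outputs
$$\pi_n=\Phi_n(T\pi_1,\dots,T\pi_{n-1}),\qquad x_n=\Xi_n(T\pi_1,\dots,T\pi_n).$$
No continuity or computability is required, and $C,A,B$ may be used without restriction. By repeating outputs, this covers every algorithm that uses finitely many values of $T$ per step, including adaptive, inertial, line-search and hybrid schemes.

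In a *randomized method*, $E$ is separable and $\Phi_n,\Xi_n$ also depend, jointly measurably, on a point of a probability space. A method *succeeds on $T$* if its outputs converge weakly to some point of $\Omega$, almost surely in the randomized case.

**Theorem 3.3.** *Let $C=E$, and consider either of the following settings.*

(a) *$E$ is an infinite-dimensional $L_p$ space, $1<p<\infty$, $A=0$, and $B=I-G$ for a suitable nonexpansive $G$ depending only on $E$. Methods are deterministic.*

(b) *$E$ is a separable infinite-dimensional Hilbert space, $Ax=\langle x,e\rangle e$ with $\|e\|=1$, and $B=0$. Methods may be randomized.*

*For every method there is a null sequence $\{\varepsilon_n\}\subset(0,1]$ with the following property. If a modulus satisfies $\theta_n\ge\varepsilon_n$ for infinitely many $n$, then the method does not succeed on some $T$ with that modulus and with $\Omega\ne\emptyset$. In* (a), *$T$ can be chosen affine.*

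*Proof.* Put $D=(A+B)^{-1}0$ and fix a method. We treat a deterministic method as having a one-point probability space.

We shall build mappings with infinitely many pairs of hidden switches. Using one switch of a pair moves the solution set, and using the other moves it back. The $k$th pair raises the Lipschitz constants of only finitely many powers above $1$, and by at most $2^{1-k}$.

**Step 1. Reduction to four properties.** A *configuration* is an array $\mathbf m=(m_{k,s})$, where $k\ge1$ and $s=\pm1$, with entries in $\{1,2,\dots,\infty\}$. Call $k$ *open with sign $s$* if $m_{k,s}<\infty=m_{k,-s}$.

Suppose that we have a nondecreasing function $N:\mathbb N\to\mathbb N$ and functionals $\varphi_{k,s},\varphi\in E^*$ with $\|\varphi_{k,s}-s\varphi\|\to0$ as $k\to\infty$. Suppose also that each configuration has a mapping $T_{\mathbf m}$ and a random sequence $\{x_n^{\mathbf m}\}$ with these properties:

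- **(P1)** With probability at least $7/8$, $\{x_n^{\mathbf m}\}$ is the output sequence on $T_{\mathbf m}$.
- **(P2)** $x_n^{\mathbf m}$ depends on $\mathbf m$ only through the numbers $\min\{m_{k,s},n\}$.
- **(P3)** A modulus $\{\theta_n\}$ is a modulus of $T_{\mathbf m}$ whenever $\theta_{N(m_{k,s})}\ge2^{1-k}$ for all finite entries.
- **(P4)** If at most one index is open, then $\mathrm{Fix}(T_{\mathbf m})\cap D\ne\emptyset$. If $k$ is the only open index and has sign $s$, then $\varphi_{k,s}=1$ on this set.

We claim that the theorem follows. Write $\mathbf m[k,s,i]$ for $\mathbf m$ with the entry $m_{k,s}$ replaced by $i$. Let $\tau(\mathbf m,i,s;k)$ be the least $n>i$ such that

$$\mathbb P\big(\varphi_{k,s}(x_n^{\mathbf m[k,s,i]})>\tfrac12\big)>\tfrac34, \tag{3.5}$$

and let it be $i+1$ if there is no such $n$.

There are countably many triples $(\mathbf m,i,s)$ in which $\mathbf m$ has finitely many finite entries. So there are integers $n_1<n_2<\cdots$ such that, for each of these triples,
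$$n_k\ge N(\tau(\mathbf m,i,s;k))\quad\text{for all large }k.$$
Put $\varepsilon_n=2^{1-k}$ for $n_k\le n<n_{k+1}$, and $\varepsilon_n=1$ for $n<n_1$.

Let a modulus satisfy $\theta_n\ge\varepsilon_n$ infinitely often. By monotonicity, $\theta_{n_k}\ge2^{1-k}$ for infinitely many $k$. Assume that the method succeeds on every $T_{\mathbf m}$ that has this modulus and a nonempty solution set.

Start with $\mathbf m_0\equiv\infty$, $i_0=1$ and $k_0=0$. At stage $l\ge1$, put $s_l=(-1)^l$ and choose $k_l>k_{l-1}$ so that
$$i_l:=\tau(\mathbf m_{l-1},i_{l-1},s_l;k_l)\quad\text{satisfies}\quad\theta_{N(i_l)}\ge2^{1-k_l}.$$
This is possible by the choice of $\{n_k\}$. Define
$$\mathbf m_l'=\mathbf m_{l-1}[k_l,s_l,i_{l-1}],\qquad \mathbf m_l=\mathbf m_l'[k_l,-s_l,i_l].$$

By (P3), $T_{\mathbf m_l'}$ has modulus $\{\theta_n\}$. Its only open index is $k_l$. By (P4) and our assumption, the outputs on this mapping satisfy $\varphi_{k_l,s_l}(x_n)\to1$ almost surely. By (P1), inequality (3.5) for $\mathbf m_l'$ holds for all large $n$. It therefore holds at $n=i_l$.

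Let $\mathbf m$ be the entrywise limit of $\mathbf m_l$. It has no open index, so $\mathrm{Fix}(T_{\mathbf m})\cap D\ne\emptyset$. By (P3), $T_{\mathbf m}$ has modulus $\{\theta_n\}$. Moreover, $\mathbf m$ and $\mathbf m_l'$ agree after truncation at $i_l$.

Let $x_n$ be the outputs on $T_{\mathbf m}$, and put $Y_l=\varphi_{k_l,s_l}(x_{i_l})$. By (P1), (P2) and (3.5), $\mathbb P(Y_l>\frac12)>\frac58$. Hence
$$\mathbb P(Y_l+Y_{l+1}>1)>\tfrac14\quad\text{for every }l.$$
However, $x_n\rightharpoonup x$ implies $Y_l-s_l\varphi(x)\to0$. Thus $Y_l+Y_{l+1}\to0$ almost surely, a contradiction.

It remains to realize (P1)–(P4).

**Step 2. A switch.** Let $p'=p/(p-1)$, with $p=2$ in (b). Since $p'>1$, for each $m\ge1$ we can choose $\mu_m\in(0,\frac12)$ so small that
$$\varrho_m:=\big((2^m\mu_m)^{p'}+(1-\mu_m)^{p'}\big)^{1/p'}<1.$$
For $a>0$, define affine mappings of $\ell_p$ by
$$S_\infty\xi=(a/2,\ \xi_1/2,\ \xi_2/2,\dots),$$
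$$S_m\xi=(a/2,\ \xi_1/2,\dots,\xi_{m-1}/2,\ 2^m\mu_m\xi_m+(1-\mu_m)\xi_{m+1},\ 0,\dots).$$
By Hölder's inequality, $S_m$ is a $\varrho_m$-contraction. The mapping $S_\infty$ is a $\frac12$-contraction. Put $g_m(\xi)=\xi_{m+1}$ and $g_\infty=0$.

The fixed point of $S_\infty$ has $\xi_j=a2^{-j}$. That of $S_m$ has $\xi_j=a2^{-j}$ for $j\le m$ and $\xi_{m+1}=a$. All these fixed points have norm at most $2a$. We shall use the following immediate fact.

> **(L)** If $\xi_j=0$ for $j\ge i$, then every $S_m\xi$ vanishes beyond coordinate $i$. If also $m\ge i$, then $S_m\xi=S_\infty\xi$ and $g_m(\xi)=g_m(S_m\xi)=0$.

To each pair $(k,s)$ we attach a variable $\xi^{k,s}\in\ell_p$, with parameters $a=2^{-k}$ and $m=m_{k,s}$.

**Step 3. Setting (a).** Let $X$ be the $\ell_p$ space with coordinates $h_0,h_1,\dots$ and $\xi_j^{k,s}$. Define an affine mapping $\widehat T_{\mathbf m}$ of $X$ by
$$h_0\mapsto h_0,\qquad h_k\mapsto2^{-k}\sum_{s=\pm1}s\,g_{m_{k,s}}(\xi^{k,s}),\qquad \xi^{k,s}\mapsto S_{m_{k,s}}\xi^{k,s}.$$
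It acts separately on the blocks $(h_k,\xi^{k,1},\xi^{k,-1})$.

Choose a nondecreasing $N$ such that $16\varrho^{N(m)}\le1$ for the contraction constant $\varrho$ of each of $S_1,\dots,S_m,S_\infty$. A block with no finite entry is nonexpansive. For any other block, let $m$ be its largest finite entry and $\varrho$ the larger of its two contraction constants. Its $n$th power has Lipschitz constant at most $(1+2^{1-k})\varrho^{n-1}$. This constant is

$$\text{at most }1+2^{1-k}\text{ for all }n,\quad\text{and at most }1\text{ for }n>N(m). \tag{3.6}$$

Thus $\widehat T_{\mathbf m}$ satisfies (P3). Its fixed points form a line on which $h_0$ is arbitrary. On this line, $h_k=s4^{-k}$ if $k$ is open with sign $s$, and $h_k=0$ otherwise.

A sequence of disjointly supported unit vectors in $E$ spans an isometric copy of $\ell_p$, which is the range of a norm-one projection $P$. By the coordinates of $x\in E$ we mean those of $Px$. Divide them into single coordinates $h_0,h_1,\dots$ and disjoint infinite sets $I_{k,s,j}$. We arrange that
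$$D=\{x\in P(E):\ |2\cdot4^kh_k-h_0|\le1\ \ \forall k\ge1\}.$$

This set is an intersection of countably many half-spaces, each involving two coordinates and containing $0$. A half-plane in $\ell_p^2$ is a nonexpansive retract: use the identity on it, and outside it use a norm-one affine projection onto its boundary, given by the Hahn–Banach theorem. Let $G_1,G_2,\dots$ be the resulting retractions of $P(E)$, and put $G=\sum_i2^{-i}G_iP$. In a strictly convex space, such a combination of nonexpansive mappings with a common fixed point fixes exactly their common fixed points [3]. So $B=I-G$ is $m$-accretive and has the stated zero set.

It remains to place $X$ inside $E$. Fix a rule that assigns to finitely many vectors and an infinite coordinate set a norm-one functional supported on that set and vanishing on those vectors. We shall let $e^*_{k,s,j}$ be the functional assigned to $\pi_1,\dots,\pi_j$ and $I_{k,s,j}$. Let $e_{k,s,j}$ be the unit vector supported on $I_{k,s,j}$ at which it equals $1$.

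Define $V:E\to X$ by retaining the $h_k$ and setting $\xi_j^{k,s}=e^*_{k,s,j}(x)$. Let $W:X\to E$ be the corresponding linear isometry built from the vectors $e_{k,s,j}$. Then $\|V\|=1$ and $VW=I$. Put
$$T_{\mathbf m}=W\widehat T_{\mathbf m}V.$$

This is a valid recursive definition. Once $\pi_i$ is known, choose the functionals with $j=i$. These and all later functionals vanish at $\pi_i$, so $V\pi_i$ is determined and has $\xi_j^{k,s}=0$ for $j\ge i$. By (L), $T_{\mathbf m}\pi_i$ involves only vectors already chosen. It then determines $\pi_{i+1}$.

Let $x_n^{\mathbf m}$ be the resulting outputs. Property (P1) is clear, and (P2) follows from (L) by induction. Since $T_{\mathbf m}^n=W\widehat T_{\mathbf m}^nV$, (P3) holds.

Finally, $\mathrm{Fix}(T_{\mathbf m})=W\,\mathrm{Fix}(\widehat T_{\mathbf m})$. On this line, an index that is not open imposes $|h_0|\le1$, and an open index with sign $s$ imposes $|2s-h_0|\le1$. Hence (P4) holds with $\varphi_{k,s}=sh_0$ and $\varphi=h_0$. This proves (a).

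**Step 4. The model for setting (b).** We first make the switches ignore small coordinates. Choose $L_j\in(1,\frac32]$ such that $\max\{L_m,L_{m+1}\}\varrho_m<1$ for all $m$. For $a=2^{-k}$, put
$$\zeta_{k,j}=a2^{-j}(1-1/L_j)<a/4.$$
Let $\Psi_j$ be the odd function that is zero on $[0,\zeta_{k,j}]$, is the identity on $[a2^{-j},\infty)$, and is affine between these intervals. It is $L_j$-Lipschitzian.

Define $\widetilde S_m\xi$ as the projection of $S_m((\Psi_j(\xi_j))_j)$ onto the ball of radius $2a$ about $0$. This is a contraction with the same fixed point as $S_m$, and it satisfies (L). Choose $N$ as in Step 3, using the new contraction constants.

Put $\omega=2^{-k}/(4k)\le\frac18$, and define
$$\psi(t)=\omega\,(a/4-|t-a/2|)^+,\qquad \chi(t)=\cos\psi(t)\,\exp\Big(\mathrm i\,\omega\int_0^t\sin\psi(u)\,du\Big).$$
Then $\chi=1$ on $(-\infty,a/4]$, and $\chi$ is a nonreal constant of modulus one on $[3a/4,\infty)$. Almost everywhere,
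$$|\chi'|\le\sqrt2\,\omega\sin\psi\le\omega/8.$$

On the disc $|w|\le2k$ in $\mathbb C=\mathbb R^2$, the derivative of $(w,t)\mapsto\chi(t)w$ in a direction $(\dot w,\dot t)$ has modulus at most
$$|\dot w|\cos\psi+2\sqrt2\,k\omega|\dot t|\sin\psi\le\big(|\dot w|^2+8k^2\omega^2\dot t^{\,2}\big)^{1/2}.$$
For $\xi=(\xi^{k,1},\xi^{k,-1})$, put
$$\Lambda(\xi)=\chi\big(g_{m_{k,1}}(\xi^{k,1})\big)\,\overline{\chi\big(g_{m_{k,-1}}(\xi^{k,-1})\big)}.$$
Integrating along segments, once for each factor, we obtain

$$|\Lambda(\xi)w-\Lambda(\xi')w'|^2\le|w-w'|^2+8k^2\omega^2\|\xi-\xi'\|^2\qquad(|w|,|w'|\le2k). \tag{3.7}$$

The bounds on $\psi$ and $\chi'$ also show that $1\le|1/\Lambda|\le1+\omega$ and that $1/\Lambda$ is $\frac\omega2$-Lipschitzian.

Let $\Pi$ and $Q$ be the projections of $\mathbb C$ onto the disc $|w|\le2k$ and onto the real segment $[-k,k]$, respectively. Let $S=(\widetilde S_{m_{k,1}},\widetilde S_{m_{k,-1}})$, with contraction constant $\varrho$. The $k$th block mapping is
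$$(w,\xi)\mapsto\Big(\frac{Q(\Lambda(\xi)\Pi w)}{\Lambda(S\xi)},\ S\xi\Big).$$
Its first component lies in the disc, and $Q^2=Q$. Therefore its $n$th power is

$$(w,\xi)\mapsto\Big(\frac{Q(\Lambda(\xi)\Pi w)}{\Lambda(S^n\xi)},\ S^n\xi\Big). \tag{3.8}$$

If both entries are infinite, then $\Lambda=1$ and the block is nonexpansive. Otherwise we claim that (3.6) holds.

By (3.7) and the bounds on $1/\Lambda$, the first components of (3.8) at two points differ by at most
$$(1+\omega)|w-w'|+4k\omega\|\xi-\xi'\|.$$
So the Lipschitz constant is at most $1+\omega+4k\omega\le1+2^{1-k}$.

For $n>N(m)$, each component of $S^n\xi$ is within $4a\varrho^{n-1}\le a/4$ of its fixed point. Hence $\Lambda(S^n\xi)$ is a constant $\Lambda_*$ of modulus one. Since $8k^2\omega^2+\varrho^{2n}\le1$, (3.7) shows that (3.8) is nonexpansive. This proves the claim.

Now use the coordinate $z_k=w+k$ in the $k$th block. The block mapping moves the origin by at most $2^{-k}$. The blocks therefore define a mapping $\widehat T_{\mathbf m}$ of their Hilbert sum $X$, and it satisfies (P3).

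At its fixed points, $\xi$ is the fixed point of $S$ and $z_k$ ranges over the segment $k+\Lambda_*^{-1}[-k,k]$. If $k$ is not open, this is the real segment $[0,2k]$. If $k$ is open, the segment meets the real axis only at $k$. Hence (P4) holds in $X$ for the hyperplane
$$\sum_k2^{-k}\operatorname{Im}z_k=0,$$
with $\varphi_{k,s}=k^{-1}\operatorname{Re}z_k$ and $\varphi=0$.

**Step 5. Completion of setting (b).** Choose an orthonormal basis of $E$ and divide it into pairs of coordinates $z_k$ and disjoint infinite sets $I_{k,s,j}$. Do this so that $D=e^\perp$ is the hyperplane just displayed.

We shall select one nonrandom coordinate $\iota_{k,s,j}\in I_{k,s,j}$ to represent $\xi_j^{k,s}$. Let $V:E\to X$ and $W:X\to E$ be the resulting restriction and inclusion, and put $T_{\mathbf m}=W\widehat T_{\mathbf m}V$. Properties (P3) and (P4) hold for every selection.

Consider an idealized run of the method, in which $\pi_i$ is answered as if its coordinates $\iota_{k,s,j}$ with $j\ge i$ were zero. By (L), this answer uses only the selections with $j\le i$. Once the random vectors $\pi_1,\dots,\pi_j$ have been defined, let $\iota_{k,s,j}$ be the first $\iota\in I_{k,s,j}$ such that
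$$\mathbb P\Big(\max_{i\le j}|\pi_i(\iota)|>\zeta_{k,j}\Big)\le2^{-k-j-4}.$$
Such an index exists because the coordinates of each vector tend to zero.

Let $x_n^{\mathbf m}$ be the idealized outputs. Property (P2) follows from (L). Outside an event of probability at most $\sum_{k,s,j}2^{-k-j-4}=\frac18$, every ignored coordinate has modulus at most its threshold $\zeta_{k,j}$. Such coordinates affect neither $\widetilde S_m$ nor $\Lambda$. By induction, the idealized and actual runs then coincide. This gives (P1) and completes the proof. ∎

Combining the last two theorems gives the characterization.

**Theorem 3.4.** *Let $E$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, and let $\Theta$ be any family of nonincreasing null sequences. The following are equivalent.*

(i) *For all $C,A,B$ as in Section 2, some deterministic method succeeds on every $T$ that has a modulus in $\Theta$ and satisfies $\Omega\ne\emptyset$.*

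(ii) *One sequence $\{\alpha_n\}\subset(0,\frac14]$ satisfies (1.4) for every $\{\theta_n\}\in\Theta$.*

(iii) *For all such $C,A,B$, the method (1.3), with parameters independent of $T$, converges strongly to a point of $\Omega$ for every such $T$.*

*Proof.* Assume (i), and apply Theorem 3.3(a) to the method for the data considered there. Every member of $\Theta$ satisfies $\theta_n<\varepsilon_n$ for large $n$. So (ii) holds with $\alpha_n=\frac14\max\{\sqrt{\varepsilon_n},1/n\}$.

If (ii) holds, Theorem 3.2 gives (iii) with $\beta_n=\sigma_n=r_n=\frac12$ and a sufficiently small constant $\lambda_n$. Clearly (iii) implies (i). ∎

**Remark 3.5.** Theorem 3.2 removes from [5, Theorem 3.1] the weak continuity of the duality mapping and both assumptions on the generated sequence. Theorem 3.4 shows that no deterministic method handles a family of moduli beyond the reach of (1.3). Theorem 3.1 needs none of the information on $\{\theta_n\}$ used in [6, 11, 19]. It does use $q,\kappa_q,\delta$ and $O(n^2)$ values of $T$ at step $n$, and we claim no rate of convergence for it.

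We next specialize to the VIP.

**Corollary 3.6.** *Let $H$ be a separable infinite-dimensional Hilbert space, and let $\Theta$ be a family of moduli.*

(a) *Suppose that $\Theta$ satisfies Theorem 3.4(ii), and let $A:C\to H$ be inverse-strongly monotone. Then (1.3), with $J^B_{\lambda_n}=P_C$ and suitable parameters independent of $T$, converges strongly to a point of $\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)$ whenever this set is nonempty and $T$ has a modulus in $\Theta$.*

(b) *Otherwise no deterministic or randomized method succeeds on all such $T$, even for $C=H$ and $Ax=\langle x,e\rangle e$ with $\|e\|=1$.*

*Proof.* For (a), take $B$ to be the normal cone operator of $C$ in Theorem 3.2. For (b), repeat the proof of (i)$\Rightarrow$(ii) using Theorem 3.3(b). ∎

We close with two examples. Let $\Theta_1$ consist of all moduli that are $O(1/\log\log\cdots\log n)$ for some number of logarithms. Then (ii) holds with $\alpha_n=1/(4+\log^*n)$, where $\log^*n$ counts the logarithms needed to bring $n$ down to at most $1$. One choice of parameters in (1.3) therefore serves this whole family.

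Let $\Theta_2$ consist of all moduli with $\theta_n\le2^{-n}$ for infinitely many $n$. Given $\alpha_n\to0$, choose $1=n_1<n_2<\cdots$ with $\alpha_{n_{l+1}-1}\le2^{-n_l}$, and put $\theta_n=2^{-n_l}$ for $n_l\le n<n_{l+1}$. This modulus belongs to $\Theta_2$ and violates (1.4). For self-mappings of $H$ with a modulus in $\Theta_2$, Algorithm 3.1 converges strongly to a fixed point whenever one exists. Yet no method converges, even weakly, to a fixed point in the hyperplane $e^\perp$ for all those mappings that have one.
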